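# SPARSITY CONDITIONS FOR SUPPORT RECOVERY UNDER AN $\ell_p$ CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse representation in a redundant $(n,m)$ dictionary can be sought by minimizing the $\ell_1$ norm under a bound on the $\ell_p$ norm of the residual. Fuchs gave a dual condition under which this recovers the signed support of a noiseless signal, and noted that it had been turned into a sparsity condition only for $p=2$. We obtain sparsity conditions for every $p$. For $p<\infty$, a random dictionary with $n$ of order $k^{\max(2,p/2)}\log m$ recovers all $k$-sparse signals, within explicit ranges of the noise and of the residual bound. For $p=\infty$, the order $k2^k\log m$ suffices without noise.

We then prove converses, assuming that $m\ge n^7$ and that false atoms are rejected with a fixed margin for every residual bound. Among all dictionaries, our order is optimal up to a constant for $4\le p<\infty$ and up to $\log^3 n$ for $2\le p<4$, while for $p=\infty$ the dimension must be exponential in $k$. For $p<2$, the order is optimal up to $\log^3n$ among dense dictionaries.

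## 1. INTRODUCTION

Let $A$ be an $(n,m)$-matrix with $m>n$, columns (atoms) $a_j$ and entries $a_{rj}$. One observes $b=Ax_o+e$, where $e$ is noise and $x_o$ is $k$-sparse, i.e., $\|x_o\|_0\le k$. For $1\le p\le\infty$ and $\rho>0$, consider

$$\min_x\|x\|_1\quad\text{subject to}\quad\|Ax-b\|_p\le\rho. \tag{Opt$_p$}$$

We say that $x_o$ is *recovered* if every optimum has the support and the signs of $x_o$. We write $A_S$ for the columns indexed by $S$, and $q$ for the exponent dual to $p$.

Let $S$ be the support of $x_o$, with $A_S$ of full column rank. The main theorem of Fuchs [1] gives recovery, for $e=0$ and $\rho$ small enough, provided

$$\|A_{S^c}^Td\|_\infty<1\quad\text{for some}\quad d\in\arg\min\{\|d\|_q:\ A_S^Td=\operatorname{sign}(x_{o,S})\}. \tag{1}$$

For $p=2$ and unit columns, (1) follows [2] from

$$k<\tfrac12(1+1/M),\qquad M=\max_{i\ne j}|a_i^Ta_j|. \tag{2}$$

The conclusion of [1] points out that nothing of this kind was available for $p\neq2$. Section 5 shows that (2) itself does not extend.

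We show that sparsity alone implies (1) for suitable random dictionaries. We also strengthen the conclusion: no false atom appears for any $\rho$, the range of $\rho$ giving recovery is explicit, and noise is allowed when $p<\infty$. We then ask whether another dictionary could do better. The table gives the orders of $n$.

| $p$ | sufficient | necessary | necessary for |
|---|---|---|---|
| $1\le p<2$ | $k^2\log m$ | $k^2\log m/\log^3n$ | dense dictionaries |
| $2\le p<4$ | $k^2\log m$ | $k^2\log m/\log^3n$ | all dictionaries |
| $4\le p<\infty$ | $k^{p/2}\log m$ | $k^{p/2}\log m$ | all dictionaries |
| $p=\infty$, no noise | $k2^k\log m$ | $\exp(ck)$ | all dictionaries |

The necessary conditions assume $m\ge n^7$ and the rejection of false atoms with a fixed margin, as defined in Section 2.2.

## 2. PROBLEM FORMULATION

### 2.1. Previous results

For $p=2$, coherence gives support recovery in noise [3, 4], and hence the sufficient order $k^2\log m$. One fixed signal requires only about $2k\log m$ Gaussian observations [5]. Garg, Kleinberg and Peng [6] show that linear decoding of all $k$-sparse vectors requires a dimension nearly quadratic in $k$. We claim no novelty for $p=2$, where $d$ in (1) depends linearly on the signs.

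For $p\ne2$, the closest work is that of Degraux, Peyré, Fadili and Jacques [7]. For $p\in\{1,2,\infty\}$ and small noise, they describe the support of an optimum through a minimal-norm certificate of the given signal. They study the dependence on sparsity, and the other values of $p$, numerically.

More is known about the Euclidean error of (Opt$_p$). For $2\le p<\infty$, Jacques, Hammond and Fadili [8] bound it using a restricted isometry from $\ell_2$ to $\ell_p$, with about $(k\log m)^{p/2}$ Gaussian observations. Such an isometry needs order $k^{p/2}$ rows, as Dirksen, Lecué and Rauhut [9] observe from [10]. However, [9] proves that order $k\log(m/k)$ suffices for error bounds, for every $p$. Our results show that the exponent $p/2$, although avoidable for error bounds, is unavoidable for uniform support recovery with a margin.

### 2.2. Optimality conditions

Fix $\theta\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $p$ and $\theta$ and may change from line to line.

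Let $x_o$ be supported in $S$. A *restricted optimum* is an optimum of (Opt$_p$) among the vectors supported in $S$. To express a margin, we give the other atoms a discount:

$$\min_x\ \|x_S\|_1+\theta\|x_{S^c}\|_1\quad\text{subject to}\quad\|Ax-b\|_p\le\rho. \tag{3}$$

**Definition.** $A$ is *$k$-selective* if any $k$ columns are independent and (3) has an optimum supported in $S$ whenever $|S|\le k$, $x_o$ is supported in $S$, $e=0$ and $\rho>0$.

The discount amounts to multiplying the atoms of $S$ by $\theta$. The requirement on (3) is therefore necessary if (Opt$_p$) is to reject false atoms under all column gains in $[\theta,1]$.

Recall that $\partial\|y\|_p=\{d:\ d^Ty=\|y\|_p,\ \|d\|_q\le1\}$. The next lemma is standard; compare [1, Theorem 1].

**Lemma 1.** Let $\|e\|_p<\rho$. A nonzero $\hat x$ supported in $S$ is a restricted optimum if and only if $\|b-A\hat x\|_p=\rho$ and

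$$A_S^Td\in\lambda\,\partial\|\hat x_S\|_1\quad\text{for some }\lambda>0,\ d\in\partial\|b-A\hat x\|_p.$$

Then $\lambda=\|A_S^Td\|_\infty$. The vector $\hat x$ solves (3) if and only if $\lambda,d$ can be chosen so that also

$$\|A_{S^c}^Td\|_\infty\le\theta\lambda. \tag{4}$$

In that case the optima of (Opt$_p$) are exactly the restricted optima.

**Proof.** Since $x_o$ is strictly feasible, the two equivalences are the Kuhn–Tucker conditions. The multiplier is nonzero because $\hat x\ne0$. If $\hat x$ solves (3), every feasible $x$ satisfies $\|x\|_1\ge\|\hat x\|_1+(1-\theta)\|x_{S^c}\|_1$, which gives the last assertion. □

For $p<\infty$ put $\varphi(t)=|t|^{p-1}\operatorname{sign}(t)$, applied componentwise to vectors, and

$$T(z)=A^T\varphi(Az),\qquad D(y,a)=\tfrac12[\varphi(y+a)-\varphi(y-a)].$$

The function $D$ is odd in $a$ and nonnegative for $a\ge0$. For $p>1$ and $a>0$,

$$D(y,a)=\frac{p-1}2\int_{-a}^a|y+t|^{p-2}dt\ \ge\ ca(|y|+a)^{p-2}. \tag{5}$$

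For $p=1$, it lies between the indicators of $|y|<a$ and $|y|\le a$.

**Lemma 2.** Let $A$ be $k$-selective.

(a) For $1\le|S|\le k$ and $s\in\{\pm1\}^S$, some solution of $A_S^Td=s$ of minimal $\ell_q$ norm satisfies $\|A_{S^c}^Td\|_\infty\le\theta$. In particular, (1) holds.

(b) Let $p<\infty$, and let $z\ne0$ be $k$-sparse with support $S$. If $p=1$, assume that $Az$ has no zero entry. Then $\|T_{S^c}(z)\|_\infty\le\theta\|T_S(z)\|_\infty$.

**Proof.** By selectivity, every restricted optimum solves (3) when $e=0$.

(a) Take $x_{o,S}=s$ and $\rho$ so small that a restricted optimum has signs $s$. Write its residual as $A_Sz$. Lemma 1 gives $d$ with $A_S^Td=\lambda s$ and (4). Any solution $d'$ of $A_S^Td'=s$ satisfies $\rho\|d'\|_q\ge s^Tz=\rho/\lambda$. Hence $d/\lambda$ is minimal.

(b) Let $i\in S$ maximize $|T_i(z)|$. This maximum is positive, since $z^TT(z)=\|Az\|_p^p$. Let $\hat x$ have the single nonzero entry $\hat x_i=\operatorname{sign}T_i(z)$, and take $x_o=\hat x+z$, $\rho=\|Az\|_p$. The only subgradient at the residual is $\varphi(Az)/\rho^{p-1}$. By Lemma 1, $\hat x$ is a restricted optimum, and (4) is the claim. □

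## 3. SUFFICIENT CONDITIONS

### 3.1. Finite $p$

Let $\kappa=\max(2,p/2)$. Let $\xi$ be uniform on $[-1,1]^m$, and let the rows of $n^{1/p}A$ be independent copies of $\xi$. We write $P_n$ for the average over these rows, and put $h_j(z)=E\,\xi_j\varphi(\xi^Tz)$.

Sums of independent uniform variables are log-concave, and a log-concave density of variance $\sigma^2$ is at most $1/\sigma$ [11]. For $\|z\|_2=1$ and $t\geq0$, this and Hoeffding's inequality give

$$P(|\xi^Tz|\le t)\le4t,\qquad P(\xi^Tz>t)\le\exp(-t^2/2).$$

For such $z$ we also have

$$h_j(z)=0\ \text{ if }z_j=0,\qquad |h_j(z)|\ge c|z_j|. \tag{6}$$

Indeed, with $Y=\xi^Tz-\xi_jz_j$, symmetry gives $|h_j(z)|=E|\xi_j|D(Y,|\xi_jz_j|)$. For $p>1$, apply (5) on the event $\{|\xi_j|\ge1/2,\ 1/40\le|\xi^Tz|\le2\}$. This event has probability at least $1/4$, and on it $|Y|+|\xi_jz_j|\in[1/40,4]$. For $p=1$, use that $Y$ is symmetric and unimodal, so that $P(|Y|<a)\ge aP(|Y|<1)\ge2a/3$ for $0\le a\le1$.

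**Lemma 3.** Let $0<\delta<1$ and $m>n\ge C(p,\delta)k^\kappa\log m$. With probability at least $1-1/m$, for all $k$-sparse $z$ with $\|z\|_2=1$, all $j$ and all $t\ge0$,

$$|P_n\xi_j\varphi(\xi^Tz)-h_j(z)|\le\frac\delta{\sqrt k},\qquad P_n(|\xi^Tz|\le t)\le4t+\frac\delta{\sqrt k}. \tag{7}$$

**Proof.** Put $\varepsilon=k\log m/n$. We use the Vapnik–Chervonenkis relative deviation inequalities [12, Theorem 5.1]. They imply the following: if a class of sets has at most $\Pi$ traces on any $2n$ points then, outside probability $8\Pi\exp(-nv^2/4)$, all its members $B$ satisfy $|P_nB-PB|\le v\sqrt{PB}+v^2$.

By Sauer's lemma on each support, the sets $B=\{\pm\xi_j>u,\ \xi^Tz>t\}$ have $\Pi\le m^{Ck}$. Thus, outside probability $1/(2m)$, for all $t\ge0$,

$$|P_nB-PB|\le C\big(\sqrt\varepsilon\exp(-t^2/4)+\varepsilon\big). \tag{8}$$

Taking $u<-1$ and both $z$ and $-z$ gives the second part of (7).

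For large $t$ we need a better bound. Apply Hoeffding's inequality to the sum of $\xi^Tz$ over $l$ rows. Take a union bound over all $l$, all sets of $l$ rows, and $1/2$-nets of the unit spheres of all supports, which have at most $(5m)^k$ points in total. Outside probability $1/(2m)$, every such sum is at most

$$C\sqrt{l\,\big(k\log m+l\log(3n/l)\big)}.$$

Choose the rows where $\xi^Tz>t$. Their proportion $\pi$ satisfies $\pi t^2\le C(\varepsilon+\pi\log(3/\pi))$, so that $\pi\le C\varepsilon/t^2+3\exp(-ct^2)$. For $t\ge t_0=C\sqrt{\log(1/\varepsilon)}\ge1$, it follows that

$$|P_nB-PB|\le C\big(\sqrt\varepsilon\exp(-ct^2)+\varepsilon/t^2\big). \tag{9}$$

For $t\ge\sqrt k$ both probabilities vanish.

For $p>1$, the function $\xi_j\varphi(\xi^Tz)$ is a signed sum of four integrals of indicators of such sets against $(p-1)t^{p-2}dt\,du$, over $t>0$ and $0<u<1$. Use (8) below $t_0$ and (9) above it. The first deviation in (7) is then at most

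$$C\Big(\sqrt\varepsilon+\varepsilon t_0^{p-1}+\varepsilon\int_1^{\sqrt k}t^{p-4}dt\Big)\le C\big(\sqrt\varepsilon+\varepsilon k^{\kappa-3/2}\big).$$

For $p=1$ only $t=0$ occurs, and (8) gives $C\sqrt\varepsilon$. Since $\varepsilon\le k^{1-\kappa}/C(p,\delta)$, the result follows. □

**Theorem 1.** Let $1\le p<\infty$. There are $c_0,C_0>0$, depending only on $p,\theta$, such that if

$$m>n\ge C_0\,k^{\max(2,p/2)}\log m,$$

then the random dictionary above has the following properties with probability at least $1-1/m$. It is $k$-selective. Moreover, for all $x_o$ with $1\le k_o=\|x_o\|_0\le k$, all $\rho>0$ and all $e$ with

$$\|e\|_p\le c_0\,k^{-1/\min(p,2)}\rho,$$

every optimum $\hat x$ of (Opt$_p$) satisfies:

(i) $\operatorname{supp}\hat x\subset\operatorname{supp}x_o$ and $\|\hat x-x_o\|_2\le C_0\rho$;

(ii) if the nonzero entries of $x_o$ exceed $C_0\rho/\sqrt{k_o}$ in modulus, then $\|\hat x-x_o\|_\infty\le C_0\rho/\sqrt{k_o}$, so that $x_o$ is recovered.

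**Proof.** Assume (7), with $\delta$ small and to be fixed below. Multiplying its first part by $z_j$ and summing shows that $\|Az\|_p^p$ is within $\delta$ of $E|\xi^Tz|^p\in[c,C]$. Hence

$$c\|z\|_2\le\|Az\|_p\le C\|z\|_2\quad\text{for all $k$-sparse }z. \tag{10}$$

Let $x_o$ be supported in $S$, with $|S|\le k$. Let $\|e\|_p\le\eta\rho$, where $\eta=\delta^2k^{-1/\min(p,2)}\le1/2$. Take any restricted optimum $\hat x$ and put $z=x_o-\hat x$. By (10), $\|z\|_2\le C\rho$.

If $\hat x=0$, it is the only optimum of both (Opt$_p$) and (3). Otherwise $\|Az+e\|_p=\rho$, so that also $\|z\|_2\ge c\rho$. Put

$$y=n^{1/p}Az/\|z\|_2,\qquad v=n^{1/p}e/\|z\|_2.$$

Then $P_n|y|^p\le C$ and $P_n|v|^p\le(C\eta)^p$. The vector $d$ of Lemma 1 satisfies

$$a_j^Td=(\|z\|_2/\rho)^{p-1}P_n\,\xi_j\varphi(y+v), \tag{11}$$

where, for $p=1$, $\varphi(y_r+v_r)$ stands for $d_r\in[-1,1]$ when its argument vanishes.

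We claim that

$$P_n|\varphi(y+v)-\varphi(y)|\le C\delta/\sqrt k. \tag{12}$$

For $p\ge2$, the left side is at most $CP_n|v|(|y|+|v|)^{p-2}\le C\eta$, by Hölder's inequality.

For $p<2$, each difference is at most $2|v_r|^{p-1}$, with $0^0=1$. It is also at most $4|v_r||y_r|^{p-2}$, as one sees by treating $|v_r|\le|y_r|/2$ separately. Use the first bound where $|y_r|\le t=\delta k^{-1/(2p)}$, and the second elsewhere. By (7) and Hölder's inequality, the total is at most

$$C\big(t^{1/p}\eta^{p-1}+\eta t^{p-2}\big)\le C\delta\big(k^{-1/2-(1-1/p)^2/2}+k^{-1/2}\big).$$

This proves (12).

Now (6), (7), (11) and (12) give

$$\|A_{S^c}^Td\|_\infty\le\frac{C\delta}{\sqrt k},\qquad\lambda\ge c\frac{\|z\|_\infty}{\|z\|_2}-\frac{C\delta}{\sqrt k}.$$

Since $\|z\|_\infty\ge\|z\|_2/\sqrt k$, a small enough $\delta$ yields both (4) and $\|z\|_\infty\le C\rho\lambda$. Lemma 1 and (10) give selectivity and (i).

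Under the hypothesis of (ii), each entry of $x_o$ missed by $\hat x$ contributes more than $C_0^2\rho^2/k_o$ to $\|z\|_2^2\le C\rho^2$. For $C_0$ large, $\hat x$ therefore has at least $k_o/2$ nonzero entries. On each of them $|a_i^Td|=\lambda$, while $\|A_S^Td\|_2\le C$ by (10). Thus $\lambda\le C/\sqrt{k_o}$, which gives (ii). □

For instance, take $p\ge2$, $k_o=k$ and $\rho=\sqrt k\|e\|_p/c_0>0$. The signal is then recovered as soon as its nonzero entries exceed $C\|e\|_p$ in modulus.

### 3.2. The case $p=\infty$

**Theorem 2.** Let $p=\infty$, and let $A$ have independent uniform $\pm1$ entries, with $m>n\ge Ck2^k\log m$. With probability at least $1-1/m$, $A$ is $k$-selective, and for $e=0$ every $k$-sparse $x_o$ is recovered whenever its nonzero entries exceed $\rho$ in modulus.

**Proof.** Fix $S$ with $|S|\le k$, and $s\in\{\pm1\}^S$. Outside probability $\exp(-n2^{-k}/8)$, at least $n2^{-k-1}$ rows equal $s$ on $S$. Let $d_s$ be the uniform probability vector on those rows. Conditionally on $A_S$, for $j\notin S$, the probability that $|a_j^Td_s|>\theta$ is at most $2\exp(-\theta^2n2^{-k-2})$. A union bound excludes all these events. Since every sign pattern occurs, $\|A_Sz\|_\infty=\|z\|_1$.

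Let $\hat x\ne0$ be a restricted optimum with residual $A_Sz$, and take $\lambda,d$ from Lemma 1. Then $\lambda\|z\|_1\ge d^TA_Sz=\|z\|_1$, so $\lambda\ge1$. Write $A_S^Td\in[-1,1]^S$ as a convex combination of sign vectors, and replace $d$ by the same combination of the $d_s$. This leaves $A_S^Td$ unchanged and keeps $\|d\|_1\le1$. The new $d$ is therefore again a subgradient, and it satisfies (4). Finally, $\|\hat x-x_o\|_1\le\rho$ for every restricted optimum. □

For $p=\infty$, no dictionary with $m>n$ keeps the margin under arbitrarily small noise. Indeed, two columns $i\ne j$ attain their norms in the same row $r$, say with $|a_{rj}|\ge|a_{ri}|>0$. Observe $a_i$ plus the noise $t\operatorname{sign}(a_{ri})$ in row $r$, where $0<t<\rho<|a_{ri}|$. The restricted residual peaks only in row $r$, so (4) fails.

## 4. NECESSARY CONDITIONS

The dictionary is now deterministic, and its columns need not be normalized. Selectivity implies $k\le n$. It is preserved by deleting columns and by scaling $A$.

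### 4.1. Large $p$

**Lemma 4.** If $A$ satisfies Lemma 2(a) for $|S|=1$, then some set $J$ of at least $m/(2n)$ columns has $\ell_p$ norms within a factor 16 of each other. Moreover, $n\ge c\log m$.

**Proof.** There are $d_i$ with $a_i^Td_i=1$, $\|d_i\|_q=1/\|a_i\|_p$ and $|a_j^Td_i|\le\theta$ for $j\ne i$. Group the columns by $\lfloor\log_{16}\|a_i\|_p\rfloor$. If more than $2n$ groups occur, we can select $n+1$ columns whose successive norms have ratio at least 16. Number them in this order. For $i\ne j$,

$$\Big(\frac{\|a_i\|_p}{\|a_j\|_p}\Big)^{1/2}|a_j^Td_i|\le\Big(\frac{\|a_i\|_p}{\|a_j\|_p}\Big)^{1/2}\min\Big(1,\frac{\|a_j\|_p}{\|a_i\|_p}\Big)\le4^{-|i-j|}.$$

The matrix $(a_j^Td_i)$ is thus similar to a strictly diagonally dominant one. It has rank $n+1$, which is impossible. This gives $J$.

Scale $A$ so that the norms in $J$ lie in $[1/16,1]$. Testing against $d_i$ shows that these columns are $(1-\theta)/16$ apart. Comparing volumes gives $m/(2n)\le(1+32/(1-\theta))^n$. □

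**Theorem 3.** Let $m\ge n^7$. Suppose that $A$ is $k$-selective, or merely satisfies Lemma 2(a). Then

$$n\ge c\,k^{p/2}\log m\quad\text{if }2\le p<\infty,\qquad 2n\ge\exp(ck)\quad\text{if }p=\infty.$$

**Proof.** By Lemma 4 and $k\le n$, we may assume $n\ge16$. Take $J$ as above, with norms in $[1/16,1]$. Put $L=\min(n,\lfloor\frac12\log_5m\rfloor)$, so that $L\ge c\log m$.

We first find many atoms with a common component. Split the rows into $\lceil n/L\rceil$ blocks of size at most $L$. Each column of $J$ has norm at least $\frac1{16}(L/2n)^{1/p}$ on some block. The unit $\ell_q$ sphere of a block has a $1/2$-net of at most $5^L$ points. Hence a single vector $h$, with $\|h\|_q=1$, satisfies

$$h^Ta_j\ge\beta:=\tfrac1{32}(L/2n)^{1/p}$$

for at least $m/(2n^25^L)\ge2k$ columns. Keep $2k$ of them.

Next, we show that their certificates are short. For a nonempty set $S$ of at most $k$ of these columns, let $d_S$ be given by Lemma 2(a) with all signs positive. By duality,

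$$f:=\|d_S\|_q=\max\Big\{\sum_{i\in S}z_i:\ \|A_Sz\|_p\le1\Big\}.$$

Take a maximizer $z$, and let $S'=\{i:z_i>0\}$. Since $\|d_{S'}\|_q\le f$,

$$f\ge d_{S'}^TA_Sz\ge f+(1-\theta)\sum_{i\in S\setminus S'}|z_i|.$$

Thus $z\ge0$. It follows that $1\ge h^TA_Sz\ge\beta f$, that is, $\|d_S\|_q\le1/\beta$.

Finally, arrange the $2k$ columns in pairs $(a_i,a_i')$. For independent uniform signs $\sigma_i$,

$$E\Big\|\sum_{i\le k}\sigma_i(a_i-a_i')\Big\|_p\le2\tau\sqrt k.$$

Here $\tau=\sqrt p$ for $p<\infty$, by the Khintchine and Minkowski inequalities, and $\tau=\sqrt{2\log(2n)}$ for $p=\infty$, by the subgaussian maximal inequality. Choose signs achieving this bound, and let $S$ consist of the $k$ columns that receive a plus sign. Testing the sum against $d_S$ gives $(1-\theta)k\le2\tau\sqrt k/\beta$. Hence $k\le C\tau^2(n/L)^{2/p}$, which proves both claims. □

### 4.2. Small $p$

Here the difficulty is that $T$ is nonlinear. However, $T_j(z)$ is a sum over rows, so its expectation depends only on the distribution of each $(Az)_r$ separately. We construct a random sparse vector with moderate entries that acts, row by row, like a large multiple of one atom.

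We use Alon's theorem [13, Theorem 9.3]: a $\mu\times\mu$ matrix with unit diagonal and other entries at most $\varepsilon$ in modulus, where $\mu^{-1/2}<\varepsilon<1/2$, has rank at least $c\log\mu/(\varepsilon^2\log(1/\varepsilon))$. Its combination with Turán's theorem below follows [6].

**Lemma 5.** Let $\psi_i\in\mathbb R^\nu$ for $i\in G$, let $N$ be an integer, and let $1<\Lambda<N/4$. Suppose that

$$\mu:=\frac{|G|}{3N^2\nu}\ge N^2,\qquad\nu<\frac{cN^2\log\mu}{\Lambda^2\log N},$$

where $c$ is Alon's constant. Then $\sum_{i\in G}\gamma_i\psi_i=\Lambda\psi_j$ for some $j\in G$ and some $\gamma$ with $\|\gamma\|_1\le N$ and $\|\gamma\|_2\le1$.

**Proof.** We may assume that no $\psi_j$ is zero. Call a *representation* of $j$ an expression of $\psi_j$ through the other vectors, with coefficients of $\ell_1$ norm at most $N/\Lambda$. Passing to a basic solution reduces any representation to at most $\nu$ of its terms. If some $j$ has $N^2$ representations with disjoint supports, $\Lambda$ times their average is the required $\gamma$.

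Otherwise, a maximal disjoint family of reduced representations gives, for each $j$, a set of at most $N^2\nu$ indices that meets every representation of $j$. Join $j$ to these indices. By Turán's theorem, the resulting graph has an independent set $I$ of size at least $\mu$. No $j\in I$ has a representation within $I$. By separation, there are linear forms $f_j$ with $f_j(\psi_j)=1$ and $|f_j(\psi_i)|\le\Lambda/N$ for $i\in I\setminus\{j\}$. The matrix $(f_j(\psi_i))$ has rank at most $\nu$, contradicting Alon's theorem. □

For $\alpha>0$, call $A$ *$\alpha$-dense* if, after scaling, its entries are at most 1 in modulus and every row has mean square at least $\alpha$. Every $\pm1$ matrix is 1-dense. The dictionary of Theorem 1 is $1/4$-dense with probability tending to one.

**Theorem 4.** Let $m\ge n^7$ and let $A$ be $k$-selective. Assume either that $2\le p\le4$, or that $1\le p<2$ and $A$ is $\alpha$-dense. Then

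$$n\log^3(2n)\ge c\,k^2\log m,$$

where in the second case $c$ also depends on $\alpha$.

**Proof.** We fix a large constant $\Lambda$ at the end. The constants $c,C$ in the estimates below do not depend on it, but may depend on $\alpha$. By Lemma 4, we may assume that $k/\log(2n)$ exceeds any constant depending on $\Lambda$. In particular, $k$ and $n$ are large. Put $N=\lfloor k/2\rfloor$.

*Step 1: removing one atom.* Let $z$ be $k$-sparse with support $S$, and let $z^{(i)}$ be $z$ with its $i$-th entry set to zero. When $p=1$, assume that $Az$ and all the $Az^{(i)}$ have no zero entry. Put

$$\Delta=\max_{i,l\in S}|T_l(z)-T_l(z^{(i)})|.$$

By Lemma 2(b), $\|T(z)\|_\infty$ is attained at some $i\in S$. The same lemma applied to $z^{(i)}$ gives $\|T(z)\|_\infty-\Delta\le\theta(\|T(z)\|_\infty+\Delta)$. Hence

$$\|T(z)\|_\infty\le2\Delta/(1-\theta). \tag{13}$$

*Step 2: a background vector.* We claim that, after scaling $A$ and possibly deleting columns, all entries are at most 1 in modulus and the following holds. There are a number $\Gamma\ge c$ and a set $G$ of at least $cm/(n\log n)$ columns such that each $j\in G$ admits a symmetric random $N$-sparse vector $w$ with these three properties.

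- **(B1)** $E\|T(w+u)\|_\infty\le C\Gamma(1+\|u\|_\infty)^3$ for every fixed $N$-sparse $u$.
- **(B2)** $E\,D((Aw)_r+y,a)\le Ck^2a$ for all $r$, $0\le a\le1$ and $|y|\le N$.
- **(B3)** $E\,D((Aw)_r+y,a)\ge\omega_ra$ for all $r$, $0\le a\le1$ and $|y|\le2\sqrt N$, where the numbers $\omega_r\ge0$ satisfy $\sum_r\omega_ra_{rj}^2\ge c\Gamma$.

*Case $2\le p\le4$.* Start from the set $J$ of Lemma 4, with norms in $[1/16,1]$. For $j\in J'\subset J$, put

$$\Gamma_j(J')=\max_v\sum_ra_{rj}^2|(Av)_r|^{p-2},$$

where $v$ ranges over the $N$-sparse vectors supported in $J'$ with $\|v\|_\infty\le1$. This number lies in $[16^{-4},N^2]$ and is nondecreasing in $J'$.

Delete the columns one at a time, always choosing the largest current value. The deleted values are nonincreasing, so some run of at least $c|J|/\log k$ of them stays in $[\Gamma/2,\Gamma]$, where $\Gamma$ is the first value of the run. Keep the columns $J'$ present at the start of this run, and let $G$ be those deleted during it. Then $\Gamma_l(J')\le\Gamma$ for all $l\in J'$, and $\Gamma_j(J')\ge\Gamma/2$ for $j\in G$.

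Let $w=\pm v$, with a uniform sign, where $v$ attains $\Gamma_j(J')$. Formula (5) gives (B2). It also gives (B3) with $\omega_r=c|(Av)_r|^{p-2}$, because one of $y\pm(Av)_r$ has modulus at least $|(Av)_r|$.

For (B1), put $z=w+u$ and $B=1+\|u\|_\infty$. Each point $z'$ of the segment $[z^{(i)},z]$ is $B$ times a sum of two vectors admissible in the definition of $\Gamma_l(J')$. Therefore

$$\Big|\frac{\partial T_l}{\partial z_i}(z')\Big|\le\frac{p-1}2\sum_r(a_{rl}^2+a_{ri}^2)|(Az')_r|^{p-2}\le CB^{p-2}\Gamma.$$

Thus $\Delta\le CB^{p-1}\Gamma$, and (13) gives (B1).

*Case $1\le p<2$.* Keep all columns, and put $\Gamma=nk^{p/2-1}\ge1$. Let $G$ be the set of columns with $\|a_j\|_2^2\ge\alpha n/2$. Then $|G|\ge\alpha m/2$.

Since $n\exp(-\alpha^2N/2)<1$, Hoeffding's inequality for sampling without replacement gives a set $S_0$ of $N$ columns with $\sum_{i\in S_0}a_{ri}^2\ge\alpha N/2$ for every $r$. Let $w$ be supported on $S_0$, with independent entries uniform on $[-K,K]$, where $K=30/\sqrt\alpha$.

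Each $(Aw)_r$ is symmetric and log-concave, with standard deviation $\sigma\in[12\sqrt N,K\sqrt N]$. Its density is at most $1/\sigma$. With Chebyshev's inequality, this shows that the range $\sigma/4\le|t|\le2\sigma$ has mass at least $1/4$. By unimodality, the density is at least $1/(14\sigma)$ on $[-3\sqrt N,3\sqrt N]$.

The upper bound on the density gives

$$E\,D((Aw)_r+y,a)\le Cak^{p/2-1}\quad\text{for all }y\text{ and all }a\ge0. \tag{14}$$

This is immediate for $p=1$. For $p>1$, use (5) and split the expectation of $|(Aw)_r+y+t|^{p-2}$ according to whether the modulus exceeds $\sqrt k$. This proves (B2).

For $z=w+u$, monotonicity of $\varphi$ gives $\Delta\le2\sum_rD((Az)_r,K+\|u\|_\infty)$. Then (13) and (14) give (B1). The restriction for $p=1$ in Step 1 holds almost surely, because each row has at least two nonzero entries in $S_0$.

Finally, for $|y|\le2\sqrt N$ and $0\le a\le1$, the lower bound on the density gives

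$$E\,D((Aw)_r+y,a)\ge\frac c{\sqrt k}\int_{-\sqrt N}^{\sqrt N}D(t,a)\,dt=\frac c{\sqrt k}\int_{\sqrt N-a}^{\sqrt N+a}\varphi(t)\,dt\ge cak^{p/2-1}.$$

This is (B3).

*Step 3: few linear conditions per row.* Let $R=\lceil5\log n\rceil$ and $\zeta=\exp(-(U_1+\dots+U_R)/R)$, where the $U_l$ are independent and uniform on $[0,1]$. Then $1/3\le\zeta\le1$. For $|y|\le N$ and $\zeta$ independent of $w$, define the odd function

$$H_{r,y}(a)=E\,D((Aw)_r+y,\zeta a),\qquad|a|\le1.$$

Cut $[-R,0]$ into intervals of length $1/15$. Consider the odd functions that vanish for $|a|<\exp(-R)$ and, for $a>0$, are polynomials of degree less than $R$ in $\log a$ on each of these intervals. Together with the identity, they span a space $\mathcal F$ of dimension at most $16R^2$. This space does not depend on $j$.

Every $H_{r,y}$ is uniformly within $Ck^2\exp(-R)$ of $\mathcal F$. For $|a|<\exp(-R)$ this follows from (B2). For the rest, note that $t\mapsto H_{r,y}(\exp t)$, $t\le0$, is obtained by averaging a continuous function bounded by $Ck^2$, $R$ times, over windows of length $1/R$. Its $R$-th derivative is therefore at most $Ck^2(2R)^R$ in modulus. The Taylor remainder on each interval is at most $Ck^2(2R/15)^R/R!\le Ck^2\exp(-R)$.

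For $i\in G$, let $\psi_i$ list the values $F(a_{ri})$, over all rows $r$ and all $F$ in a basis of $\mathcal F$. In Lemma 5 we then have $\nu\le16nR^2$ and

$$\mu\ge cm/(n^4\log^3n)\ge m^{1/3}\ge N^2.$$

Suppose that the theorem fails for a small enough constant, depending on $\Lambda$. Then Lemma 5 applies. It gives $j\in G$ and $\gamma$, with $\|\gamma\|_1\le N$ and $\|\gamma\|_2\le1$, such that for all $r$ and all $|y|\le N$,

$$\sum_i\gamma_ia_{ri}=\Lambda a_{rj},\qquad\Big|\sum_i\gamma_iH_{r,y}(a_{ri})-\Lambda H_{r,y}(a_{rj})\Big|\le Cn^{-2}. \tag{15}$$

From now on, $w$ is the background vector of this $j$.

*Step 4: sampling.* We sample $\gamma$ as in Maurey's empirical method, and compare expectations by Lindeberg's replacement argument. Let $X_1,\dots,X_N$ be independent vectors, independent of $w$. With probability $|\gamma_i|/N$, the vector $X_l$ has the single nonzero entry $\zeta_l\operatorname{sign}(\gamma_i)$ at position $i$, where $\zeta_l$ is an independent copy of $\zeta$. With the remaining probability it is zero. With further independent uniform signs $\sigma_l$, put

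$$u_l=X_1+\dots+X_l+\sigma_{l+1}X_{l+1}+\dots+\sigma_NX_N.$$

By symmetry, $E\,T_j(w+u_0)=0$.

Fix $l\ge1$ and put $y=A(u_l-X_l)$, so that $|y_r|\le N$. Conditioning on $y$ and using (15),

$$\begin{aligned}E\,T_j(w+u_l)-E\,T_j(w+u_{l-1})&=\frac1NE\sum_ra_{rj}\sum_i\gamma_iH_{r,y_r}(a_{ri})\\&\ge\frac1N\Big(\Lambda\,E\sum_ra_{rj}H_{r,y_r}(a_{rj})-\frac Cn\Big).\end{aligned}$$

Every term of the last sum is nonnegative. Each $y_r$ has variance at most $N$ and, by (15), mean at most $\Lambda\le\sqrt N$ in modulus. Hence $|y_r|\le2\sqrt N$ with probability at least $1/2$. By (B3), the last expectation is at least $c\Gamma$. Summing over $l$,

$$E\,T_j(w+u_N)\ge c\Lambda\Gamma-C/n. \tag{16}$$

On the other hand, for an integer $t\ge2$, some position is drawn at least $t$ times with probability at most $\sum_i|\gamma_i|^t/t!\le1/t!$. Thus $E(1+\|u_N\|_\infty)^3\le C$, and (B1) gives $E\|T(w+u_N)\|_\infty\le C\Gamma$. Since $\Gamma\ge c$, this contradicts (16) once $\Lambda$ is large enough. □

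## 5. AN ILLUSTRATIVE EXAMPLE

We show that (2) does not guarantee recovery for any $p\ne2$, even of a single atom. Let $N=n-1$ and $t>0$, and take the orthonormal vectors

$$a_1=\frac{(t,1,\dots,1)^T}{\sqrt{t^2+N}},\qquad a_2=\frac{\sqrt N\,(1,-t/N,\dots,-t/N)^T}{\sqrt{t^2+N}}.$$

Complete them to an orthogonal matrix $U$. Put $A=[U\ \ UQ]$, where $Q$ is the orthogonal discrete cosine matrix. Then $M\le\sqrt{2/n}$, so (2) allows sparsity of order $\sqrt n$.

Let $b=a_1$. For $p<\infty$, the vector in (1) is $d=\varphi(a_1)/\|a_1\|_p^p$. With $t=N^{1/p}$,

$$a_2^Td=\frac{\sqrt N(t^{p-1}-t)}{t^p+N}=\tfrac12\big(N^{1/2-1/p}-N^{1/p-1/2}\big).$$

This vanishes for $p=2$ and is unbounded in $N$ for every other $p$. For example, $p=1$ and $n=10$ give $-4/3$. For $p=\infty$, the choice $t=2$ gives $a_2^Td=\sqrt N/2$.

If a nonzero optimum used only $a_1$, its residual would be a nonzero multiple of $a_1$. Lemma 1, with $S$ the set of all columns, would then force $|a_2^Td|\le1$. For $p\ne2$ and $n$ large, recovery thus fails for every $\rho>0$.

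## 6. CONCLUSIONS AND PERSPECTIVES

For random dictionaries, condition (1) follows from sparsity alone for every $p$. For finite $p$, recovery also holds in noise over an explicit range of $\rho$.

When $m\ge n^7$ is polynomial in $n$, the largest $k$ for which a $k$-selective dictionary exists is $\sqrt n$ up to logarithms for $2\le p<4$. It has exact order $(n/\log n)^{2/p}$ for $4\le p<\infty$, and $\log n$ for $p=\infty$.

We have not removed the margin or the condition $m\ge n^7$ from the converses. Nor have we removed the logarithmic loss for $p<4$, or the density assumption for $p<2$. In particular, it remains open whether a sparse dictionary can improve on the quadratic order when $p<2$.
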